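\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\mm}{{\mathfrak m}}
\newcommand{\dd}{{\mathrm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Linearizability of non-autonomous control systems across singular times: multi-input systems of class $C^1$ and single-input feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a non-autonomous control-affine system can be transformed to a controllable linear system with analytic matrices on an interval containing times at which the controllability matrix degenerates. For changes of variables, we give a necessary and sufficient condition for systems of class $C^1$ with any number of inputs. It extends and corrects the criterion of Sklyar and Ignatovich, stated for one input and a drift of class $C^2$. A smoothness condition is missing from that criterion. Once it is added, their three conditions on the meromorphic invariants reduce to the requirement that one scalar function has only simple poles. We also solve the realizability problem for multi-input invariants. Finally, for single-input systems of class $C^\infty$, we give a necessary and sufficient condition for linearizability by a change of variables and feedback near a trajectory of the drift, singular times included.
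\end{abstract}

\section{Introduction}

Exact linearization is a classical topic of control theory. For autonomous systems, linearization by a change of variables goes back to Krener \cite{Krener}, and linearization with feedback to Korobov \cite{Korobov}, Brockett \cite{Brockett}, and Jakubczyk and Respondek \cite{JR}. Autonomous systems of class $C^1$ were treated in \cite{SSI} for one input and in \cite{SIS14} for several inputs.

We consider a non-autonomous system
\begin{equation}\label{af}
\dot x=a(t,x)+b(t,x)u,\quad x\in Q\subset\R^n,\ u\in\R^m,\ t\in I=[\alpha,\beta],
\end{equation}
where $Q$ is a domain and $b=(b_1,\ldots,b_m)$. The aim is to transform it to a controllable linear system
\begin{equation}\label{lin}
\dot z=A(t)z+B(t)u
\end{equation}
whose matrices are real analytic on $I$. The difficulty specific to this setting is that the controllability matrix of \eqref{lin} may degenerate at isolated \emph{singular times}, while the transformation must stay regular there.

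The problem was posed by K.~Sklyar \cite{K}, who studied mappability of a single-input system to a preassigned system \eqref{lin}; see also \cite{K1}. The closest work to ours is that of Sklyar and Ignatovich \cite{SI}. For $m=1$ they determined which meromorphic functions occur as invariants of systems \eqref{lin}. From this they derived a linearizability criterion for $a\in C^2$, $b\in C^1$ \cite[Theorem~4]{SI}, which was applied to time-optimal control in \cite{SI22}. Invariants of multi-input systems were considered in \cite{SIS23}, where a complete set of invariants was given for one subclass.

We go beyond these results in three directions.
\begin{itemize}
\item Theorem~\ref{main} is a linearizability criterion for every $m$ and for $a,b\in C^1$. It involves no indicial equation and no rank test on Laurent coefficients. It also corrects \cite[Theorem~4]{SI}, whose conditions are not sufficient as stated (Example~\ref{counter}).
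\item Theorem~\ref{real} describes the invariants of controllable systems \eqref{lin} for every $m$, by one finite test at each pole.
\item Theorem~\ref{feed} allows feedback. For $m=1$ and $a,b\in C^\infty$ it characterizes linearizability near a trajectory of the drift on the whole interval $I$. At singular times there are obstructions which the usual involutivity condition does not detect, and we express them by a finite system of linear algebraic equations.
\end{itemize}
Feedback with several inputs is not considered.

Section~\ref{back} contains the definitions and the counterexample. In Section~\ref{ode} we prove a result on linear differential systems with meromorphic coefficients, which gives Theorems~\ref{real} and~\ref{main} in Section~\ref{state}. Section~\ref{str} solves the geometric problem behind feedback linearization, and Section~\ref{fb} contains Theorem~\ref{feed}.

\section{Background and statement of the problem}\label{back}

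Throughout, $E$ is the identity matrix, ``smooth'' means $C^\infty$, and derivatives at the endpoints of $I$ are one-sided. A function is analytic or meromorphic on $I$ if it is so in a neighborhood of $I$.

\begin{dfn}[cf. \cite{K,SI}]
The system \eqref{af} is \emph{locally analytically linearizable} in $Q$ on $I$ if there are a controllable system \eqref{lin} with analytic matrices and a map $F\in C^2(I\times Q)$ with $\det F_x\ne0$ such that $z=F(t,x)$ takes \eqref{af} to \eqref{lin}, that is,
\[
F_t+F_xa=AF,\qquad F_xb=B .
\]
\end{dfn}

Multiplying $F$ by the inverse of a fundamental matrix of $\dot z=A(t)z$, we can always make the target \emph{driftless}:
\begin{equation}\label{dless}
\dot z=G(t)u,\qquad G=(G_1,\ldots,G_m)\ \text{analytic on } I.
\end{equation}

Let $D=\partial_t+a\cdot\partial_x$. As in \cite{K,SI}, for a vector function $\varphi\in C^1$ put
\[
\RR\varphi=[D,\varphi]=\varphi_t+\varphi_xa-a_x\varphi .
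\]
On matrices $\RR$ acts column by column, and
\begin{equation}\label{leib}
\RR(\varphi P(t))=(\RR\varphi)P(t)+\varphi\dot P(t).
\end{equation}
A system \eqref{lin} with analytic matrices is controllable if and only if the columns of $\RR^kB$, $k\ge0$, span $\R^n$ at some $t$ \cite{SM}.

To define invariants for several inputs we select columns, as in the autonomous linear theory \cite{Popov}. A \emph{selection} is a tuple of integers $n_1,\ldots,n_m\ge0$ with sum $n$. Let $R(t,x)$ be the $n\times n$ matrix with columns $\RR^kb_i$, $0\le k<n_i$. Where $R$ is nonsingular, put
\begin{equation}\label{gam}
\gamma^i=R^{-1}\RR^{n_i}b_i,\qquad i=1,\ldots,m.
\end{equation}
Then
\begin{equation}\label{GH}
\RR R=R\,\Gamma,\qquad b=RH,
\end{equation}
where $\Gamma$ and $H$ are built from the $\gamma^i$ as follows. Label the standard basis of $\R^n$ by $e_{i,k}$, $0\le k<n_i$, in the order of the columns of $R$. If $n_i>0$, then
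\[
\Gamma e_{i,k}=e_{i,k+1}\ \ (k<n_i-1),\qquad \Gamma e_{i,n_i-1}=\gamma^i,
\]
and the $i$-th column of $H$ is $e_{i,0}$. If $n_i=0$, this column is $\gamma^i$. We write
\[
\sigma=\tr\Gamma .
\]
For $m=1$ there is only one selection, $\gamma^1=(\gamma_1,\ldots,\gamma_n)^\top$ is the vector of invariants of \cite{K,SI}, and $\sigma=\gamma_n$.

For a system \eqref{lin} we write $K(t)$ in place of $R$. If $\det K\not\equiv0$, the functions \eqref{gam} are meromorphic on $I$. They are unchanged by linear analytic changes of variables, and we call them the \emph{invariants} of \eqref{lin} for the given selection.

Let $m=1$, $a\in C^2$, $b\in C^1$. Theorem~4 of \cite{SI} asserts that \eqref{af} is locally analytically linearizable exactly when $\RR b,\ldots,\RR^nb\in C^1$, the columns of $R$ commute, $R$ is nonsingular outside finitely many times, and $\gamma^1$ is the vector of invariants of some system \eqref{lin}. By \cite[Theorem~3]{SI}, a meromorphic $\gamma^1(t)$ has the last property if and only if three conditions hold at every pole: bounds on the pole orders, existence of $n$ distinct nonnegative integer roots of the indicial equation, and a rank condition on Laurent coefficients. These requirements do not ensure that the transformations on the two sides of a singular time fit together.

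\begin{ex}\label{counter}\rm
On $[-1,1]\times\R^2$ consider
\[
\dot x_1=u,\qquad \dot x_2=t^3|t|\,u .
\]
The fields $b$, $\RR b=(0,4|t|^3)^\top$ and $\RR^2b=(0,12t|t|)^\top$ are of class $C^1$ and commute, and $\det R=4|t|^3$. Moreover, $\gamma^1=(0,3/t)^\top$ is the vector of invariants of $\dot z_1=u$, $\dot z_2=t^4u$. So all the conditions just listed hold. However, a map $F$ taking the system to \eqref{dless} would satisfy $F_t=0$. Then $b=F_x^{-1}G(t)$ would be analytic in $t$, which is false.
\end{ex}

We therefore do not use that criterion, and we address the following problems.

\textbf{Realizability Problem.} \emph{Given a selection and meromorphic vector functions $\gamma^1,\ldots,\gamma^m$ on $I$, decide whether they are the invariants of a system \eqref{lin}.}

\textbf{Linearizability Problem.} \emph{Decide whether a system \eqref{af} of class $C^1$ is locally analytically linearizable.}

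For feedback we work near a trajectory.

\begin{dfn}
Let $m=1$, let $a,b$ be smooth, and let $x^*:I\to Q$ solve $\dot x=a(t,x)$. The system \eqref{af} is \emph{feedback linearizable along $x^*$} if near the graph of $x^*$ in $I\times Q$ there are smooth $F,\kappa_0,\kappa_1$, with $\det F_x\neq0$ and $\kappa_1\ne0$, such that
\[
z=F(t,x),\qquad v=\kappa_0(t,x)+\kappa_1(t,x)u
\]
take \eqref{af} to a controllable system $\dot z=A(t)z+B(t)v$ with matrices analytic on $I$.
\end{dfn}

\textbf{Feedback Linearizability Problem.} \emph{Decide whether a smooth single-input system \eqref{af} is feedback linearizable along $x^*$.}

\section{Analytic solvability of linear differential systems}\label{ode}

Let $\Gamma$ and $H$ be arbitrary $n\times n$ and $n\times m$ matrices, meromorphic near a point which we take to be $t=0$. We look for analytic solutions of
\begin{equation}\label{K}
\dot K=K\Gamma,\qquad \det K\not\equiv0 .
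\end{equation}
Any two of them differ by a constant nonsingular left factor, since the derivative of $K_1K_2^{-1}$ is zero. Define
\begin{equation}\label{P}
\nabla=\frac{\dd}{\dd t}+\Gamma,\qquad P_0=(E,H),\qquad P_{k+1}=\nabla P_k .
\end{equation}
Let $\delta_k\ge0$ be the largest order of a pole at $t=0$ among the $n\times n$ minors of $(P_0,\ldots,P_k)$.

The poles of $\Gamma$ may have any order. Instead of the Frobenius method used in \cite{SI}, we use saturation of lattices, an idea of G\'erard and Levelt \cite{GL}.

\begin{thm}\label{lat}
The following conditions are equivalent:

(a) the equation \eqref{K} has an analytic solution $K$ near $t=0$ such that $KH$ is analytic;

(b) $\delta_{q+1}\le q$ for some integer $q\ge0$;

(c) $r=\res_0\tr\Gamma$ is a nonnegative integer and $\delta_{r+1}=r$.

\noindent If (b) holds, then for every $K$ as in (a) there are analytic matrices $U_k$ such that
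\begin{equation}\label{Kinv}
K^{-1}=P_0U_0+\cdots+P_qU_q .
\end{equation}
\end{thm}

\emph{Proof.} The ring $\mathcal O$ of analytic germs at $0$ is a principal ideal domain. Hence the $\mathcal O$-module $L_k$ generated by the columns of $P_0,\ldots,P_k$ is free of rank $n$. Let the columns of $S_k$ be a basis of it. Each of the matrices $S_k$ and $(P_0,\ldots,P_k)$ is obtained from the other by an analytic right factor. By the Cauchy--Binet formula, $\det S_k$ has a pole of order exactly $\delta_k$.

Since $L_k\subset L_{k+1}$, the matrix $S_{k+1}^{-1}S_k$ is analytic. Thus $\delta_k\le\delta_{k+1}$, with equality if and only if $L_k=L_{k+1}$. The Leibniz rule gives $\nabla L_k\subset L_{k+1}$.

Suppose (a) holds. Then $KP_k=(KP_0)^{(k)}$ is analytic for all $k$. So no $\delta_k$ exceeds the order $q$ of the zero of $\det K$, and (b) follows. Clearly, (c) also implies (b).

Suppose (b) holds. The integers $0\le\delta_0\le\cdots\le\delta_{q+1}\le q$ cannot all be distinct. Let $k\le q$ be the first index with $\delta_k=\delta_{k+1}$. Then $\nabla L_k\subset L_k$. Hence $L_j=L_k$ for $j\ge k$, and $S=S_k$ satisfies $\dot S+\Gamma S=S\Lambda$ with analytic $\Lambda$. Solve $\dot Z=Z\Lambda$, $Z(0)=E$, and put $K=ZS^{-1}$. Then
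\[
\dot K=ZS^{-1}(S\Lambda-\dot S)S^{-1}=K\Gamma .
\]
As $KL_k=\mathcal O^n$ and $L_k$ contains the columns of $E$ and $H$, both $K$ and $KH$ are analytic. This proves (a). The columns of $K^{-1}=SZ^{-1}$ lie in $L_q$, which proves \eqref{Kinv}.

Finally, $\det K$ has a zero of order $\delta_k$, and its logarithmic derivative is $\tr\Gamma$. Therefore $r=\delta_k$. Since $\delta_0<\cdots<\delta_k$, we have $k\le r$, so $\delta_{r+1}=r$. \qed

\begin{ex}\label{exlat}\rm
For an integer $r\ge1$, the matrices
\[
\Gamma=\begin{pmatrix}0&0\\ t^{-r}& r/t\end{pmatrix},\qquad
K=\begin{pmatrix}1&0\\ t& t^r\end{pmatrix}
\]
satisfy \eqref{K}. The columns of $\Gamma$ are the invariants of $\dot z=K(t)u$ for the selection $(1,1)$. So, unlike the case $m=1$, the pole orders of invariants are not bounded in terms of $n$. If $t^{-r}$ is replaced by $t^{-r-1}$, then $\delta_1>r$, and \eqref{K} has no analytic solution.
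\end{ex}

\section{Conditions for local analytic linearizability}\label{state}

We begin with the Realizability Problem.

\begin{thm}[On realizability]\label{real}
Fix a selection and vector functions $\gamma^1,\ldots,\gamma^m$ meromorphic on $I$, and form $\Gamma$, $H$, $\sigma$ as in Section~\ref{back}. These functions are the invariants of a controllable system \eqref{lin} with analytic matrices if and only if, at each of their poles $\tau\in I$, the number $r=\res_\tau\sigma$ is a nonnegative integer and $\delta_{r+1}=r$. Such a system is unique up to a linear analytic change of variables.
\end{thm}

\emph{Proof.} It suffices to consider systems \eqref{dless}, for which \eqref{GH} reads $\dot K=K\Gamma$, $G=KH$. \emph{Necessity} follows from Theorem~\ref{lat}. Uniqueness holds because $K$, and hence $G$, is determined up to a constant nonsingular left factor.

\emph{Sufficiency.} Condition (a) of Theorem~\ref{lat} holds near every point of $I$. Cover $I$ by a finite chain of such intervals and adjust the constant left factors successively. This gives an analytic solution $K$ of \eqref{K} on $I$ for which $G=KH$ is analytic. By the form of $\Gamma$ and $H$, we have $Ke_{i,k}=G_i^{(k)}$ and $G_i^{(n_i)}=K\gamma^i$. So \eqref{dless} is controllable and has the given invariants. \qed

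For invariants that come from a system \eqref{af}, this test is unnecessary. The smoothness needed to exclude Example~\ref{counter} forces realizability as soon as the poles of $\sigma$ are simple.

\begin{thm}[On local analytic linearizability]\label{main}
Let $m\ge1$ and $a,b\in C^1(I\times Q)$. The system \eqref{af} is locally analytically linearizable in $Q$ on $I$ if and only if, for some selection and some finite set $T\subset I$, the following conditions hold:

(i) the columns of $R$ exist, belong to $C^1(I\times Q)$, and have pairwise zero Lie brackets;

(ii) $\det R\ne0$ on $(I\setminus T)\times Q$;

(iii) the functions \eqref{gam} do not depend on $x$ and are meromorphic on $I$, and all poles of $\sigma$ are simple;

(iv) $\RR^kR$ exists and belongs to $C^1(I\times Q)$ for all integers $0\le k\le d$, where $d=\max_{\tau\in I}\res_\tau\sigma$;

(v) for some $t_0\in I\setminus T$, we have $\oint R^{-1}(t_0,x)\,\dd x=0$ along every closed curve in $Q$.

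\noindent If $Q$ is simply connected, (v) can be omitted. When the conditions hold, the possible targets are exactly the systems \eqref{lin} with the invariants \eqref{gam}.
\end{thm}

\emph{Proof.} \emph{Necessity.} Let $F$ take \eqref{af} to \eqref{dless}, and put $X=F_x^{-1}\in C^1$. The local $C^2$ diffeomorphism $(t,x)\mapsto(t,F)$ takes $D$ and the columns of $X$ to coordinate fields. So the columns of $X$ commute and $\RR X=0$. From $b=XG$ and \eqref{leib} we get
\[
\RR^kb=XG^{(k)}\in C^1\quad\text{for all } k\ge0 .
\]

Work over the field of meromorphic functions on $I$. For $i=1,\ldots,m$ in turn, let $n_i$ be the least $k$ such that $G_i^{(k)}$ is a linear combination of the vectors $G_i^{(l)}$, $l<k$, and $G_j^{(l)}$, $j<i$, $l<n_j$. The selected vectors are independent. Their span contains all $G_i$ and is closed under differentiation, so controllability gives $\sum n_i=n$.

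Now $R=XK$, where $K(t)$ is analytic and $\det K\not\equiv0$. Take for $T$ the set of zeros of $\det K$. We have
\[
\gamma^i=K^{-1}G_i^{(n_i)},\qquad \sigma=\frac{(\det K)'}{\det K},\qquad R^{-1}\dd x=K^{-1}\dd_xF .
\]
Conditions (i)--(v) follow, and the target has the invariants \eqref{gam}.

\emph{Sufficiency.} We first show that \eqref{K} has an analytic solution near each $\tau\in I$. Let $r=\res_\tau\sigma$, and let $x(t)$ be a solution of $\dot x=a(t,x)$ defined for $t\in I$ near $\tau$. For $t\notin T$,
\[
\frac{\dd}{\dd t}R(t,x(t))=a_xR+R\,\Gamma .
\]
Hence $w(t)=\det R(t,x(t))$ satisfies $\dot w=(\tr a_x+\sigma)w$. By (ii) and (iii), on a one-sided punctured neighborhood of $\tau$,
\begin{equation}\label{w}
c_1|t-\tau|^r\le|w(t)|\le c_2|t-\tau|^r,\qquad c_1,c_2>0 .
\end{equation}
As $w$ is continuous, $r\ge0$. Put $q=\lfloor r\rfloor\le d$.

We apply Theorem~\ref{lat} at $\tau$ with the block $H$ omitted, so that $P_k=\nabla^kE$. By \eqref{leib} and \eqref{GH},
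\[
\RR^kR=RP_k\quad\text{for } t\notin T .
\]
By (iv), the left side is continuous on $I\times Q$ for $k\le q+1$. Consequently, any $n\times n$ minor of $(P_0,\ldots,P_{q+1})$ becomes bounded after multiplication by $w$. Such a minor is meromorphic, so by \eqref{w} its pole has order at most $q$. Thus $\delta_{q+1}\le q$, and \eqref{K} has an analytic solution near $\tau$. As in the proof of Theorem~\ref{real}, these solutions give an analytic solution $K$ on $I$. It is nonsingular outside $T$, because $\Gamma$ has no poles there.

Next, put $X=RK^{-1}$ for $t\notin T$. Near $\tau\in T$, formula \eqref{Kinv} gives
\[
X(t,x)=\sum_{k=0}^q\bigl(\RR^kR\bigr)(t,x)\,U_k(t).
\]
By (iv), $X$ extends to a matrix of class $C^1(I\times Q)$. For $t\notin T$, its columns commute by (i), and $\RR X=0$ by \eqref{leib}, \eqref{GH} and \eqref{K}. Both properties extend to all $t$ by continuity.

Along any solution of $\dot x=a$, the matrix $X$ satisfies the linear equation $\dot X=a_xX$. It is nonsingular for $t\notin T$, hence nonsingular everywhere. The meromorphic matrix $G=KH=X^{-1}b$ is therefore bounded, and so it is analytic on $I$.

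Finally, consider the $\R^n$-valued form of class $C^1$
\[
\omega=X^{-1}(\dd x-a\,\dd t).
\]
The field $D$ and the columns of $X$ form a commuting $C^1$ frame on $I\times Q$, on which $\omega$ takes constant values. Hence $\dd\omega=0$. Every loop in $I\times Q$ is homotopic to a loop in $\{t_0\}\times Q$, where $\omega=K(t_0)R^{-1}\dd x$. So $\omega$ has no periods, by (v) or by simple connectedness. Thus $\omega=\dd F$ with $F\in C^2(I\times Q)$, and
\[
F_x=X^{-1},\qquad F_t+F_xa=0,\qquad F_xb=G .
\]
This means that $F$ takes \eqref{af} to \eqref{dless}. The target is controllable because $G_i^{(k)}=Ke_{i,k}$. Every other linear system with the same invariants is also a target, by the uniqueness in Theorem~\ref{real}. \qed

\begin{rem}\rm
For $m=1$, the only requirement on the meromorphic functions $\gamma_1,\ldots,\gamma_n$ is that $\gamma_n$ has simple poles. Condition (iv) says that $\RR^kb\in C^1$ for $k\le n-1+d$. In particular, the statement of \cite[Theorem~4]{SI} is valid if $d\le1$ and $Q$ is simply connected, even for $a\in C^1$. In Example~\ref{counter} we have $d=3$, and (iv) fails.
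\end{rem}

\begin{rem}\rm
For no $n$ can the bound $k\le d$ in (iv) be replaced by $k\le d-1$. Take $I=[-1,1]$, $Q=\R^n$, $a=0$ and $b=(1,t,\ldots,t^{n-2},|t|^{n-1+d})^\top$, where $d>1$ is not an integer. Then $\gamma^1=(0,\ldots,0,d/t)^\top$, conditions (i)--(iii) and (v) hold, and $\RR^kR\in C^1$ for $k\le d-1$. The system is not linearizable, by the argument of Example~\ref{counter}.
\end{rem}

\begin{ex}\rm
Let $f(t)=2+|t|^3$. On $[-1,1]\times\R^2$ consider
\[
\dot x_1=u_1,\qquad \dot x_2=\frac{\dot f}{f}\,x_2+f\bigl((t+x_1^2)u_1+t^3u_2\bigr).
\]
The drift is of class $C^1$ but not $C^2$. For the selection $(1,1)$ we have $[b_1,b_2]=0$ and $\det R=t^3f$, and $\Gamma$ is the matrix of Example~\ref{exlat} with $r=3$. For $k\ge1$ the entries of $\RR^kR$ are products of $f$ and polynomials in $t$. So Theorem~\ref{main} applies. A linearizing map is $F=(x_1,\;x_2/f-x_1^3/3)^\top$.
\end{ex}

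\section{Straightening of submanifolds in an algebra of truncated series}\label{str}

Near a singular time, the control does not influence the first few Taylor coefficients of a linearizing output. These coefficients fill a submanifold, which has to be made linear by a change of the output. We now solve this auxiliary problem.

Fix $M\ge2$ and let $\A=\R[\varepsilon]/(\varepsilon^M)$. Denote the constant term of $w\in\A$ by $\bar w$, and put $\mm=\{w:\bar w=0\}$. We regard elements of $\A$ as Taylor polynomials at $t=0$ of functions of $t$.

Let $J\subset\R$ be an open interval and let $\varphi(t,y)$ be smooth near $\{0\}\times J$. The \emph{lift} of $\varphi$ is the map $\phi:J+\mm\to\A$ taking the Taylor polynomial of $y(t)$ to that of $\varphi(t,y(t))$. This is Weil's construction \cite{Weil}. The following properties are immediate from the definition and Taylor's formula.
\begin{itemize}
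\item[(L1)] Polynomials over $\A$ are lifts, and so are products and compositions of lifts. If $\varphi_y(0,y)\ne0$ on $J$, then $\phi$ has an inverse which is a lift; we call such $\phi$ \emph{invertible}.
\item[(L2)] The differential of $\phi$ at $w$ is multiplication by $\phi'(w)$, where $\phi'$ is the lift of $\varphi_y$. For $\eta\in\mm$ we have $\phi(w+\eta)=\sum_{k<M}\phi^{(k)}(w)\eta^k/k!$.
\item[(L3)] Every smooth curve $J\to\A$ is the restriction of a unique lift.
\item[(L4)] Let $\Omega_s$ be a polynomial over $\A$ depending smoothly on $s$. Replacing $\varepsilon$ by $t$ in its coefficients gives a scalar equation $\dd y/\dd s=\Omega_s(y)$ with parameter $t$. The lift of its flow is the flow of $\dd w/\dd s=\Omega_s(w)$ in $\A$.
\end{itemize}
Here and in the next proof a subscript $s$ is a label, and $\partial_s$ is the derivative.

Let $Y$ be a smooth immersion of a neighborhood of $x^0\in\R^n$ into $\A$ with $\dd\bar Y\ne0$. Call $Y$ \emph{straightenable} if, for some invertible lift $\phi$, the map $\phi\circ Y$ sends a neighborhood of $x^0$ into an $n$-dimensional linear subspace of $\A$. Put
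\[
V(x)=\mathrm{span}_\R\{Y_{x_1}(x),\ldots,Y_{x_n}(x)\},\qquad \Delta=Y(x+\xi)-Y(x).
\]
For fixed $x$, consider the following condition on $\mu_2,\ldots,\mu_M\in\A$:
\begin{equation}\label{test}
\Delta+\mu_2\Delta^2+\cdots+\mu_M\Delta^M\in V(x)+O(|\xi|^{M+1}),\qquad \xi\to0 .
\end{equation}
It means that the Taylor coefficients in $\xi$ of orders $2,\ldots,M$ of the left side have zero exterior product with $Y_{x_1}\wedge\cdots\wedge Y_{x_n}$. So \eqref{test} is a finite system of \emph{linear algebraic} equations in $M(M-1)$ real unknowns, with coefficients smooth in $x$.

\begin{lem}\label{flat}
The immersion $Y$ is straightenable if and only if, for $x$ near $x^0$, the linear system \eqref{test} is consistent and has constant rank.
\end{lem}

\emph{Proof.} \emph{Necessity.} Let $\phi\circ Y$ take values in an $n$-dimensional subspace $V$. Then $\phi'(Y(x))V(x)=V$, and
\[
v=\phi(Y(x)+\Delta)-\phi(Y(x))\in V .
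\]
Expanding $v$ in powers of $\Delta$ and dividing by $\phi'(Y(x))$, we get a solution of \eqref{test}.

The map $\xi\mapsto v$ is a local diffeomorphism onto a neighborhood of $0$ in $V$. Given a polynomial $\sum_{k=2}^M\mu_k\Delta^k$, multiply it by $\phi'(Y(x))$, expand it in powers of $v$, and discard the terms of degree above $M$. This operation is linear and invertible. It takes the solutions of the homogeneous system onto the polynomials $\sum_{k=2}^M\nu_kv^k$ that map $V$ into $V$. The latter space does not depend on $x$, so the rank is constant.

\emph{Sufficiency.} The system has a solution $\mu_k(x)$ that is smooth near $x^0$; put $\mu_1=1$. We join these approximate straightenings by a flow, in the spirit of Moser's path method \cite{Moser}.

\emph{Step 1: a common subspace.} The quadratic terms of \eqref{test} give
\[
Y_{x_ix_j}+2\mu_2Y_{x_i}Y_{x_j}\in V(x).
\]
Let $e(x)=\exp\int 2\mu_2\,\dd Y$, the integral being taken along the segment from $x^0$ to $x$. Along each ray from $x^0$, the derivatives of the vectors $eY_{x_i}$ lie in the span of these vectors. Hence $e(x)V(x)=V$, where $V=V(x^0)$. Let $\Pi:\A\to\A/V$ be the projection, and set
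\[
\psi(x,w)=e(x)\sum_{k=1}^M\mu_k(x)\bigl(w-Y(x)\bigr)^k .
\]
By \eqref{test},
\begin{equation}\label{contact}
\Pi\psi(x,Y(x'))=O(|x'-x|^{M+1}).
\end{equation}

\emph{Step 2: correction along a path.} Let $x(s)$ be a smooth path, $p(s)=Y(x(s))$ and $\psi_s=\psi(x(s),\cdot)$. We have $\psi_s(p(s))=0$, and $\psi_s'(p(s))$ is invertible. So there is a unique polynomial $\Omega_s$ over $\A$ of degree less than $M$, smooth in $s$, such that
\begin{equation}\label{Om}
\partial_s\psi_s\equiv\Omega_s\circ\psi_s \pmod{(w-p(s))^M}.
\end{equation}
In particular, $\Omega_s(0)=-e(x(s))\dot p(s)$.

We claim that $\Omega_s(V)\subset V$. By \eqref{contact}, all $x'$-derivatives of $\Pi\psi_s(Y(x'))$ of order at most $M$ vanish at $x'=x(s)$. Differentiating in $s$ those of order at most $M-1$, we get
\[
\Pi(\partial_s\psi_s)(Y(x'))=O(|x'-x(s)|^M).
\]
Also by \eqref{contact}, $\psi_s(Y(x'))=v(x')+O(|x'-x(s)|^{M+1})$, where $v$ is a local diffeomorphism onto a neighborhood of $0$ in $V$. Now \eqref{Om} gives $\Pi\Omega_s(v)=O(|v|^M)$ on $V$. Since $\deg\Omega_s<M$, the claim follows.

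Let $g_s$ be the flow defined by $\partial_sg_s=\Omega_s\circ g_s$, $g_0=\mathrm{id}$. By (L4), $g_s$ and $g_s^{-1}$ are lifts, and by the claim they preserve $V$. Put $\chi_s=g_s^{-1}\circ\psi_s$. Differentiating $\psi_s=g_s\circ\chi_s$, we obtain
\[
\partial_s\chi_s=(g_s'\circ\chi_s)^{-1}\,(\partial_s\psi_s-\Omega_s\circ\psi_s),
\]
where the inverse is taken in $\A$. By \eqref{Om}, this is $(w-p(s))^M$ times a lift. Therefore
\begin{equation}\label{chi}
(\partial_s\chi_s)^{(k)}(p(s))=0\ \ (0\le k<M),\qquad \partial_s\chi_s=0\ \text{ on } p(s)+\mm .
\end{equation}

\emph{Step 3: level sets of $\bar Y$.} Shrink the neighborhood of $x^0$ so that these level sets are connected. Let $x(s)$, $0\le s\le1$, lie in one of them. Then $\Omega_s(0)\in\mm$, so $y=0$ solves the scalar equation in (L4) for $t=0$. Hence $g_s$ and $g_s^{-1}$ are defined near $\mm$ for all $s\in[0,1]$. Since $p(1)\in p(s)+\mm$, \eqref{chi} shows that $\chi_s(p(1))$ does not depend on $s$. Thus $\psi_0(p(1))=g_1^{-1}(0)\in V$. We have proved that
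\begin{equation}\label{slice}
\psi(x,Y(x'))\in V\quad\text{whenever } \bar Y(x')=\bar Y(x).
\end{equation}

\emph{Step 4: a transversal path.} Now choose a path with $x(0)=x^0$ and $\bar Y(x(s))=\bar Y(x^0)+s$, and let $|s|$ be small. Then $\dot p(s)$ is invertible, and $p$ extends to an invertible lift. By (L1) and (L3), there is a lift $\chi$ such that $\chi(p(s))=\chi_s(p(s))$. Differentiate this identity repeatedly, each time using \eqref{chi} and dividing by $\dot p(s)$. This gives
\[
\chi^{(k)}(p(s))=\chi_s^{(k)}(p(s)),\qquad 0\le k\le M .
\]
In particular, $\chi'(p(0))=1$, so $\chi$ is invertible near $p(0)$. By (L2), $\chi=\chi_s$ on $p(s)+\mm$. Given $x'$ near $x^0$, choose $s$ with $\bar Y(x')=\bar Y(x(s))$. Then, by \eqref{slice},
\[
\chi(Y(x'))=g_s^{-1}\bigl(\psi_s(Y(x'))\bigr)\in V .
\]
So $Y$ is straightenable. \qed

\section{Conditions for feedback linearizability}\label{fb}

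In this section $m=1$, the functions $a,b$ are smooth, and we work near the graph of $x^*$. Consider the $1$-form in $x$
\[
\theta(\xi)=\det(b,\RR b,\ldots,\RR^{n-2}b,\xi),
\]
where $\theta=\dd x$ if $n=1$. The following is the usual involutivity condition, modified to allow degeneration in $t$.
\begin{itemize}
\item[(F)] Near the graph of $x^*$ we have $\theta\wedge\dd_x\theta=0$, $\theta=\pi_1(t)\theta_0$ and $\det R=\pi_2(t)r_0$, where $\pi_1,\pi_2$ are nonzero polynomials, and the form $\theta_0$ and the function $r_0$ are smooth and nowhere zero.
\end{itemize}

A smooth function $h(t,x)$ with $h_x\neq0$ near the graph will be called an \emph{output} if
\begin{equation}\label{out}
(D^kh)_xb=0\ \ (0\le k\le n-2),\qquad (D^{n-1}h)_xb=\pi(t)\lambda(t,x),
\end{equation}
where $\lambda$ is smooth and nowhere zero, and $\pi(t)=\prod_j(t-\tau_j)^{\rho_j}$ is a finite, possibly empty, product with distinct $\tau_j\in I$ and integers $\rho_j\ge1$. By the identity $D(f_x\varphi)=(Df)_x\varphi+f_x\RR\varphi$, conditions \eqref{out} are equivalent to
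\begin{equation}\label{tri}
(D^kh)_x\RR^lb=\begin{cases}0,&k+l\le n-2,\\ (-1)^l\pi\lambda,&k+l=n-1,\end{cases}
\end{equation}
and also to the part of \eqref{tri} with $k=0$. In particular, $\zeta=(h,Dh,\ldots,D^{n-1}h)^\top$ satisfies
\begin{equation}\label{dets}
\det\zeta_x\,\det R=\pm(\pi\lambda)^n .
\end{equation}

\begin{lem}\label{outl}
If (F) holds, an output $h$ exists. Any function $\varphi(t,h)$ with $\varphi$ smooth and $\varphi_y\ne0$ is an output, and every output has this form near each point of the graph. The polynomial $\pi$ does not depend on the output.
\end{lem}

\emph{Proof.} By continuity, $\theta_0\wedge\dd_x\theta_0=0$. Choose a smooth vector $\ell(t)$ on which $\theta_0(t,x^*(t))$ does not vanish. The Frobenius theorem with parameter $t$ gives a smooth first integral $h(t,\cdot)$ of $\theta_0$ with $h(t,x^*(t)+s\ell(t))=s$. Then $h_x\RR^lb=0$ for $l\le n-2$, and $h_x\RR^{n-1}b$ is $\pi_2/\pi_1$ times a nowhere zero smooth function. It follows that $\pi_2/\pi_1$ has no poles in $I$, so $h$ is an output.

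By \eqref{tri} and continuity, the outputs are exactly the functions whose differential in $x$ is a nowhere zero multiple of $\theta_0$. This gives the remaining assertions. \qed

For a root $\tau$ of $\pi$ of multiplicity $\rho$, put $M=n+\rho$ and
\begin{equation}\label{Y}
Y(x)=\sum_{k=0}^{M-1}\frac{(D^kh)(\tau,x)}{k!}\,\varepsilon^k\in\A=\R[\varepsilon]/(\varepsilon^M).
\end{equation}
This is the Taylor polynomial of $h$ along the solution of $\dot x=a$ through $(\tau,x)$. Note that $\dd\bar Y=h_x\ne0$.

\begin{thm}[On feedback linearizability]\label{feed}
Let $m=1$ and $a,b\in C^\infty(I\times Q)$, and let $x^*:I\to Q$ solve $\dot x=a(t,x)$. The system \eqref{af} is feedback linearizable along $x^*$ if and only if (F) holds and, for an output $h$ and every root $\tau$ of $\pi$,

(i) the map \eqref{Y} has rank $n$ at $x^*(\tau)$;

(ii) the linear system \eqref{test} for this map is consistent and has constant rank for $x$ near $x^*(\tau)$.

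\noindent These conditions do not depend on the choice of $h$. If they hold, the matrices $A(t)$ and $B(t)$ of the target can be chosen polynomial.
\end{thm}

\emph{Proof.} By Lemma~\ref{flat}, (i) and (ii) say that $Y$ is a straightenable immersion. By Lemma~\ref{outl}, changing the output composes $Y$ with an invertible lift. So the choice of $h$ is immaterial.

When working near one root $\tau$, we shift time so that $\tau=0$, and $O(t^k)$ denotes $t^k$ times a smooth function. We shall use the following observation twice. Let $c=(c_1,\ldots,c_n)$ be an analytic row with
\begin{equation}\label{c}
c_i=t^{l_i}(1+O(t)),\qquad 0\le l_1<\cdots<l_n .
\end{equation}
Its Wronski matrix $W$, with rows $c,\dot c,\ldots,c^{(n-1)}$, has the form
\begin{equation}\label{W}
W=\diag(1,t^{-1},\ldots,t^{1-n})\,U(t)\,\diag(t^{l_1},\ldots,t^{l_n}).
\end{equation}
Here $U$ is analytic, and $U(0)$ has entries $l_i(l_i-1)\cdots(l_i-k+1)$, $0\le k<n$. The determinant of $U(0)$ and the cofactors of its last row are Vandermonde determinants, up to sign. So $U(0)$ is nonsingular, and no entry in the last column of $U(0)^{-1}$ is zero.

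\emph{Necessity.} We may assume that the target is $\dot z=G(t)v$, so that $DF=G\kappa_0$ and $F_xb=G\kappa_1$. Take the row of cofactors of the last column of $(G,\dot G,\ldots,G^{(n-1)})$ and divide out the common zeros of its entries. This gives a nowhere zero analytic row $c(t)$ on $I$ with $cG^{(l)}=0$ for $l\le n-2$ and $cG^{(n-1)}\not\equiv0$. Differentiation gives
\[
c^{(k)}G^{(l)}=0\ \ (k+l\le n-2),\qquad c^{(k)}G^{(n-1-k)}=(-1)^kcG^{(n-1)} .
\]
Hence the Wronski matrix $W$ of $c$ has $\det W\not\equiv0$.

Put $h=cF$. Then $D^kh=c^{(k)}F$ for $k\le n-1$. So $h$ is an output, $\pi$ has the same zeros as $c^{(n-1)}G$ counted with multiplicity, and $\zeta=WF$. By \eqref{dets} and \eqref{tri}, outside finitely many times,
\[
\det R=\pm\frac{\pi^n}{\det W}\,\frac{\lambda^n}{\det F_x},\qquad
\theta=\pm\frac{\pi^{n-1}}{\det W}\,\frac{\lambda^{n-1}}{\det F_x}\,\dd_xh .
\]
In each formula the first fraction is a meromorphic function of $t$ which must be bounded. It is therefore a polynomial times a nowhere zero analytic function on $I$. This proves (F).

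Let $\tau=0$ be a root of $\pi$. After a constant linear change of $z$ we may assume \eqref{c}. We have $WG=(c^{(n-1)}G)e_n$, where $e_n=(0,\ldots,0,1)^\top$. By \eqref{W}, the $i$-th component of $G$ has order exactly $\rho+n-1-l_i=M-1-l_i$ at $0$. As $G$ is analytic, $l_i<M$. Thus $c_1,\ldots,c_n$ remain linearly independent in $\A$.

Along the solution of $\dot x=a$ through $(0,x)$ we have $\dot z=G\kappa_0$, so $z_i(t)=F_i(0,x)+O(t^{M-l_i})$. Consequently,
\[
Y(x)=\sum_{i=1}^nF_i(0,x)\,c_i(\varepsilon).
\]
This is an immersion into an $n$-dimensional subspace, which gives (i) and (ii).

\emph{Sufficiency.} Outputs and straightenability are preserved by changes of variables. Straightening the flow of the drift, we may therefore assume that $a=0$ and $D=\partial_t$.

For each root $\tau_j$, choose a function $\varphi_j(t,y)$ whose lift straightens $Y$. Changing its sign if necessary, assume $(\varphi_j)_y>0$. A partition of unity in $t$ gives a function $\varphi(t,y)$ with $\varphi_y>0$ that equals $\varphi_j$ for $t$ near $\tau_j$ and equals $y$ away from the roots. Replace $h$ by $\varphi(t,h)$. Now each of the maps \eqref{Y} takes values in an $n$-dimensional subspace.

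Consider one root $\tau_j=0$. The corresponding subspace has a basis of polynomials $c_i$ satisfying \eqref{c}, with $l_n<M$. Hence
\begin{equation}\label{hc}
h(t,x)=c(t)f(x)+O(t^M),
\end{equation}
where $f$ is a local diffeomorphism by (i). Let $W_j$ be the Wronski matrix of $c$, and put $F^j=W_j^{-1}\zeta$. The components of $\zeta-W_jf$ are $O(t^{M-k})$, $k=0,\ldots,n-1$. By \eqref{W},
\[
F^j_i=f_i(x)+O(t^{M-l_i}).
\]
So $F^j$ is smooth across $t=0$, and $\det F^j_x\neq0$ there. Since $c_i^{(n)}=O(t^{l_i-n})$ and $M-n=\rho$, \eqref{hc} also gives
\begin{equation}\label{top}
\partial_t^nh=c^{(n)}f+O(t^\rho)=c^{(n)}F^j+O(t^\rho).
\end{equation}

To join these local maps, consider the polynomial vectors $q(t)$ such that $W_j^{-1}q$ is analytic at $\tau_j$ for every $j$. They form an $\R[t]$-module containing $\pi^k\R[t]^n$ for large $k$. This module is free of rank $n$; let the columns of $S(t)$ be a basis. Then $\det S$ divides a power of $\pi$, and $W_j^{-1}S$ is analytic at $\tau_j$.

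The matrix $W_j^{-1}S$ is also nonsingular at $\tau_j$. Indeed, take a polynomial matrix $\widetilde W$ that agrees with $W_j$ to high order at $\tau_j$ and vanishes to high order at the other roots. Its columns lie in the module, so $\widetilde W=SZ$ with polynomial $Z$, and $(W_j^{-1}S)Z=E$ at $\tau_j$.

Put $F=S^{-1}\zeta$. Near $\tau_j$ we have $F=(W_j^{-1}S)^{-1}F^j$. Together with \eqref{dets}, this shows that $F$ is smooth and $\det F_x\ne0$ near the whole graph. By Hermite interpolation, choose a polynomial row $p(t)$ congruent, for every $j$, to the corresponding row $c^{(n)}W_j^{-1}S$ modulo $(t-\tau_j)^{\rho_j}$. By \eqref{top}, the function
\[
\kappa_0=(\partial_t^nh-pF)/\pi
\]
is smooth.

Set $z=F$ and $v=\kappa_0+\lambda u$. Let $N$ be the matrix with ones on the first superdiagonal and zeros elsewhere. By \eqref{out},
\begin{equation}\label{chain}
\dot\zeta=N\zeta+e_n(pz+\pi v),\qquad \zeta=Sz .
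\end{equation}
Where $\pi\ne0$, this reads $\dot z=Az+Bv$ with
\[
A=S^{-1}(NS-\dot S+e_np),\qquad B=\pi S^{-1}e_n .
\]
These matrices are rational, and their poles can only be roots of $\pi$. On the other hand, $F_xb=B\lambda$ and $F_t=AF+B\kappa_0$, so
\[
B=F_xb/\lambda,\qquad A=\bigl(F_{tx}-B(\kappa_0)_x\bigr)F_x^{-1}
\]
are bounded near each root. Therefore $A$ and $B$ are polynomial, and $\dot z=Az+Bv$ holds on all of $I$ by continuity. This system is controllable, because where $\pi\ne0$ it has the companion form \eqref{chain}. \qed

\begin{rem}\rm
If $R$ is nonsingular along $x^*$, then $\pi=1$ and conditions (i), (ii) are void. Theorem~\ref{feed} then reduces to the familiar condition $\theta\wedge\dd_x\theta=0$, the time-dependent form of the criterion of \cite{JR}. The new content of the theorem lies at the singular times.
\end{rem}

\begin{ex}\rm
Let $f$ be smooth, $f(0)=0$, $I=[-1,1]$ and $x^*=0$. Consider
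\[
\dot x_1=x_2,\qquad \dot x_2=f(x_2)+tu .
\]
On any closed interval not containing $0$, this system is feedback linearizable for every $f$. On $I$ we have $\theta=-t\,\dd x_1$ and $\det R=t^2$, so (F) holds. We take $h=x_1$. Then $\pi=t$, $M=3$, and
\[
Y=x_1+x_2\varepsilon+\tfrac12f(x_2)\varepsilon^2 .
\]
Condition (i) holds. The quadratic terms of \eqref{test} are always solved by $\mu_2=-f''(x_2)/4$. However, for $\xi_1=0$ we have $\Delta^2=\xi_2^2\varepsilon^2$ and $\Delta^3=0$. So the coefficient of $\xi_2^3$ in \eqref{test} gives $f'''(x_2)\varepsilon^2\in V(x)$, that is, $f'''(x_2)=0$.

Conversely, if $f=k_1x_2+k_2x_2^2$ near $0$, then
\[
z_1=\int_0^{x_1}e^{-k_2s}\,\dd s,\qquad z_2=e^{-k_2x_1}x_2,\qquad v=e^{-k_2x_1}u
\]
give $\dot z_1=z_2$, $\dot z_2=k_1z_2+tv$. Thus the system is feedback linearizable along $x^*$ on $[-1,1]$ exactly when $f$ is a polynomial of degree at most two near $0$. The example also shows that the terms of order $M$ in \eqref{test} cannot be dropped in general.
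\end{ex}

\end{document}
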